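# A Short Proof of Double Robustness for the Hazard Ratio under Informative Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** When censoring depends on covariates, the marginal hazard ratio between two groups can be estimated by the augmented inverse probability of censoring weighted (AIPCW) estimator of Luo and Xu (2022). Their double robustness theorem says that its scores are unbiased if either the failure time model or the censoring time model is correct. We prove this theorem at full strength in a few lines. The scores are affine in each of the indicator processes $I(T>t)$ and $I(C>t)$, so it is enough to replace one of them by its conditional mean. The same representation, together with one elementary maximal inequality, gives consistency and asymptotic normality of the cross-fitted estimator. One asymptotic claim of the original paper needs correction: a product of uniform error rates faster than root-$n$ does not imply asymptotic normality. We give a counterexample and a necessary and sufficient replacement.

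## 1 Introduction

The hazard ratio in the proportional hazards model (Cox, 1972) is the usual summary of a two-arm trial with a time-to-event outcome. Its partial likelihood estimator can be biased when failure and censoring both depend on covariates left out of the model. Inverse probability of censoring weighting removes this bias if the censoring model is right (Robins and Finkelstein, 2000), and augmentation protects against its being wrong (Rotnitzky and Robins, 2005; Tsiatis, 2006; Rubin and van der Laan, 2007).

Luo and Xu (2022) augmented the scores for the log hazard ratio and the baseline hazard together. Their Theorem 1 establishes double robustness of these scores. Its proof uses a martingale argument when the censoring model is correct. When the failure model is correct, it uses a pathwise lemma adapted from Tsiatis (2006) and further conditioning at each censoring time. Their Theorems 2–4, on consistency, asymptotic normality and variance estimation, are stated without proof.

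Several works are close to ours. Westling et al. (2021) give the exact bias of the augmented survival curve, and the bias formula in our Lemma 1 is theirs. Fang et al. (2026) prove a related double robustness result using a martingale in one case and Duhamel's identity in the other. Ying (2023) writes AIPCW functions as Stieltjes integrals against a weighted censoring indicator, a device that we adopt. The cancellation between increments of the weighted term and its augmentation, used in Lemma 1, also appears in Mao (2026).

On the asymptotic side, Wang et al. (2022) and Ying (2023) observed that in continuous time the remainder is an integral of one error against the other, rather than their product. Luo et al. (2023) prove asymptotic normality for a marginal structural version of the estimator. They assume a product rate, bounds on two such integrals, and four further regularity conditions. Ying's general result on model double robustness requires both nuisance estimators to be asymptotically linear.

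In this paper we obtain both halves of the double robustness theorem from one formula by one substitution. No martingale theory, product integration or auxiliary lemma is needed. The asymptotic results then follow from a three-term decomposition, without entropy bounds or a functional central limit theorem. Our results compare with the statements of Luo and Xu as follows.

- Their Theorems 1 and 2 are proved in full, as is convergence of the variance estimator in their Theorem 4.
- Their Theorem 3(a) is false as stated. We disprove it and find the exact condition under which its conclusion holds.
- Their Theorem 3(b) and (c) are proved with corrected influence function formulas, under an explicit moment condition on the nuisance influence functions.

Section 2 presents the scores and the estimator, Section 3 the asymptotic results, and Section 4 the counterexample. Section 5 is a discussion. All proofs are in the Appendix.

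### 1.1 Model and assumption

Let $T>0$ be the failure time, $C>0$ the censoring time, $A\in\{0,1\}$ the group and $Z$ the baseline covariates. Put $W=(A,Z)$. We observe $n$ independent copies of $O=(X,\Delta,W)$, where $X=\min(T,C)$ and $\Delta=I(T\le C)$. Follow-up ends at $\tau$. Censoring at exactly $\tau$ does not affect the scores and is counted as $C>\tau$.

**Assumption 1.** $C\perp T\mid W$.

With a superscript $o$ marking true values, the proportional hazards model is
$$\operatorname{pr}(T>t\mid A)=\exp\{-e^{\beta^oA}\Lambda_0^o(t)\},\tag{1}$$
where $\Lambda_0^o$ is continuous. Write $S^o(t)=\operatorname{pr}(T>t\mid W)$ and $G^o(t)=\operatorname{pr}(C>t\mid W)$. Working versions $S$ and $G$ are arbitrary right-continuous conditional survival functions that are positive on $[0,\tau]$ and equal to one at zero. We suppress their argument $W$. Luo and Xu write $S_c$ for $G$.

The symbol $\int_s^t$ means integration over $(s,t]$, the default range is $(0,\tau]$, and $f_-$ is the left limit of $f$. For right-continuous functions of bounded variation, the product rule is $d(fg)=f\,dg+g_-\,df$.

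## 2 Doubly robust inference

### 2.1 Full data score functions

Let $I_T(t)=I(T>t)$ and $I_C(t)=I(C>t)$. For a function $f$ of time, define the signed measure
$$Lf=-df-f_-e^{\beta^oA}d\Lambda_0^o .$$
The full data score at the true parameters is $LI_T$. The map $L$ is linear and sends the right side of (1) to zero, so
$$E(LI_T\mid W)=LS^o,\qquad E(LS^o\mid A)=0.\tag{2}$$

### 2.2 AIPCW score functions

Let $Y(t)=I(X\ge t)$, $N(t)=I(X\le t,\Delta=1)$ and $N_c(t)=I(X\le t,\Delta=0)$. Define
$$dM_c=dN_c+I(T>t,C\ge t)\frac{dG}{G_-},\qquad J(t)=\int_0^t\frac{dM_c}{SG},$$
$$dM^{aug}(\beta,\Lambda_0)=\frac{dN-Ye^{\beta A}d\Lambda_0}{G_-}-J_-\{dS+S_-e^{\beta A}d\Lambda_0\}.\tag{3}$$
The AIPCW scores are $D_1=dM^{aug}$ and $D_2=\int A\,dM^{aug}$. For continuous working functions, (3) is the formula of Luo and Xu. We have specified the left limits so that step functions and ties are covered as well.

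**Theorem 1.** *Under Assumption 1, suppose that $S=S^o$ or $G=G^o$. Then for every bounded measurable $h(t,A)$,*
$$E\int h\,dM^{aug}(\beta^o,\Lambda_0^o)=0$$
*whenever the expectation exists, as it does if $S$ and $G$ are bounded away from zero. In particular, $E(D_1)=E(D_2)=0$ at the true parameters.*

### 2.3 Cross-fitted AIPCW estimator

Define the augmented survival indicator
$$H(t)=\frac{I(X>t)}{G(t)}+S(t)J(t).$$
Lemma 1 in the Appendix shows that
$$dM^{aug}(\beta,\Lambda_0)=-dH-H_-e^{\beta A}d\Lambda_0.\tag{4}$$
Thus the AIPCW score is the full data score with $H$ in place of $I_T$.

Split the sample into a fixed number $k\ge2$ of equal folds. For each fold, estimate $(\hat S,\hat G)$ from the remaining observations, its training sample, and use these estimates to compute $\hat H_i$ within the fold. Put
$$R_a=\frac1n\sum_{i=1}^n I(A_i=a)\hat H_i,\qquad \bar A(\beta)=\left(\frac{e^\beta R_1}{R_0+e^\beta R_1}\right)_- .$$
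By (4), the equation $\sum_iD_{1i}=0$ gives $d\tilde\Lambda_0(\beta)=-d(R_0+R_1)/(R_0+e^\beta R_1)_-$. Substituting this into $\sum_iD_{2i}=0$ shows that the estimator $\hat\beta$ of Luo and Xu solves
$$U(\beta):=\sum_{a=0}^1\int\{\bar A(\beta)-a\}\,dR_a=0.\tag{5}$$

## 3 Asymptotic properties

Let $\|f\|_\infty$ be the supremum norm on $[0,\tau]$, and let $\|f\|_V$ be $\|f\|_\infty$ plus the total variation of $f$. The symbol $E'$ denotes expectation over a new observation, with the whole sample held fixed.

**Assumption 2.** There are working functions $S^*,G^*$ and rates $a_n,b_n\to0$ such that the estimated survival functions satisfy
$$\sup_w\|\hat S-S^*\|_\infty=O_p(a_n),\qquad \sup_w\|\hat G-G^*\|_\infty=O_p(b_n).$$
The functions $S^o,G^o,S^*,G^*$ exceed a constant $c>0$.

**Assumption 3.** $0<\operatorname{pr}(A=1)<1$ and $\Lambda_0^o(\tau)>0$.

Let $r_a(t)=\operatorname{pr}(A=a,T>t)$ and $\bar a(\beta)=e^\beta r_1/(r_0+e^\beta r_1)$. We omit the argument of $\bar a$ and $\bar A$ when it is $\beta^o$. Define
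$$\nu=-\int\bar a(1-\bar a)\,d(r_0+r_1),\qquad \psi=\int(A-\bar a)\,LH^*,$$
where $H^*$ is computed from $(S^*,G^*)$. Assumption 2 collects Assumptions 2–4 of Luo and Xu. Assumption 3 is their condition $\nu>0$. Their other regularity conditions are not needed.

For a working pair $(S,G)$ and a weight $h(t,A)$, put
$$p=\frac{S^o}{S},\quad q=\frac{G^o}{G},\quad y(t)=\int_0^t(q_--1)\,dp,\quad \kappa(t)=-h(t,A)S(t)+\int_t^\tau h\,LS.$$
Hats on these quantities refer to a fold's estimates and $h=A-\bar A$. Stars refer to $(S^*,G^*)$ and $h=A-\bar a$. Let $B_n$ be the average over the folds of
$$B=E'\int\hat\kappa\,d\hat y=E'\int\hat\kappa\,(\hat q_--1)\,d\hat p.\tag{6}$$

**Theorem 2.** *Under Assumptions 1–3, suppose that $S^*=S^o$ or $G^*=G^o$. With probability tending to one, (5) has a unique root. It satisfies $\hat\beta\to\beta^o$ in probability, and*
$$\{\nu+o_p(1)\}(\hat\beta-\beta^o)=\frac1n\sum_{i=1}^n\psi_i+B_n+o_p(n^{-1/2}).\tag{7}$$

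No rate condition is needed for (7), so it remains only to study $B_n$.

We say that $\hat S$ *has influence function* $\xi$ if $\hat S-S^*=\bar\xi+o_p(n^{-1/2})$ uniformly in $(t,w)$. Here $\bar\xi$ is the training-sample average of functions $\xi_j(t,w)=\xi(O_j;t,w)$ that have mean zero, are right-continuous in $t$, and satisfy
$$E\,E'\|\xi_j(\cdot,W)\|_V^2<\infty .$$
The same definition applies to $\hat G$. Luo and Xu integrate against $d\xi_j$ but specify no regularity for it. The moment condition is ours.

**Theorem 3.** *Under Assumptions 1–3, the expansion*
$$\sqrt n(\hat\beta-\beta^o)=\frac1{\nu\sqrt n}\sum_{i=1}^n(\psi_i+\varphi_i)+o_p(1)\tag{8}$$
*holds in each of the following cases.*

*(a) (Rate double robustness) $S^*=S^o$, $G^*=G^o$ and $B_n=o_p(n^{-1/2})$. Here $\varphi_i=0$, and the condition on $B_n$ is also necessary for (8). Either of the following implies it:*

- *(i) $a_nb_n=o(n^{-1/2})$, and one of the two rates in Assumption 2 holds in the norm $\|\cdot\|_V$;*
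- *(ii) $\|E'\{I(A=a)\hat S\hat y\}\|_\infty=o_p(n^{-1/2})$ for each group and fold.*

*(b) (Model double robustness) $S^*=S^o$, $a_n=O(n^{-1/2})$, and $\hat S$ has influence function $\xi$.*

*(c) (Model double robustness) $G^*=G^o$, $b_n=O(n^{-1/2})$, and $\hat G$ has influence function $\eta$.*

*For (b) and (c), $\varphi_i$ is given in Appendix A. In all cases the summands are i.i.d. with mean zero and finite variance, so $\hat\beta$ is asymptotically normal.*

In (b) and (c), the other estimator may converge arbitrarily slowly to a wrong limit. Condition (ii) is of the type used by Westling et al. (2021).

**Theorem 4.** *Let $\hat\nu=-U'(\hat\beta)$ and $K=n^{-1}\sum_i\hat\psi_i^2$, where*
$$\hat\psi_i=\int\{A_i-\bar A(\hat\beta)\}\,dM_i^{aug}\{\hat\beta,\tilde\Lambda_0(\hat\beta)\}$$
*uses the cross-fitted estimates. Under the conditions of Theorem 2, $\hat\nu^{-2}K\to\nu^{-2}E\psi^2$ in probability. In case (a) of Theorem 3, this limit is the asymptotic variance of $\sqrt n(\hat\beta-\beta^o)$.*

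## 4 Counterexample

Theorem 3(a) of Luo and Xu asserts (8), with $\varphi_i=0$, whenever both limits are correct and $a_nb_n=o(n^{-1/2})$. This fails when the two errors oscillate together.

Take $\tau=1$ and no covariates. Let $A,T,C$ be independent, with $\operatorname{pr}(A=1)=1/2$ and $T,C$ standard exponential, so that $\beta^o=0$. For $\varepsilon=\varepsilon_n\in(0,1]$, let $\hat S=e^{-t}/\hat p$ and $\hat G=e^{-t}/\hat q$, where
$$\hat p(t)=1+\frac{A\varepsilon}4\sin\frac t\varepsilon,\qquad \hat q(t)=1+\frac{A\varepsilon}4\Big(\cos\frac t\varepsilon-1\Big).$$

**Proposition 1.** *Suppose that $\varepsilon_n\to0$ and $\sqrt n\,\varepsilon_n\to\infty$. Then $\hat S$ and $\hat G$ are survival functions, all the assumptions of Luo and Xu hold with correct limits and $a_n=b_n=\varepsilon_n$, and $\hat\beta/\varepsilon_n\to-1/32$ in probability.*

For $\varepsilon_n=n^{-1/3}$, the product rate is $n^{-2/3}$ but $\sqrt n\,\hat\beta\to-\infty$ in probability. More generally, no pair of uniform rates that are both slower than $n^{-1/2}$ is sufficient by itself.

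## 5 Discussion

Double robustness here comes from one fact: given $W$, the score is affine in each of two independent processes. The argument uses that the covariates are measured at baseline, and we make no claim for time-varying covariates.

The rate condition needs care in applications. Condition (i) suits methods that estimate a hazard or density. A step function does not converge in variation to a nonconstant continuous function. Hence, when both estimators are step functions and neither is asymptotically linear, condition (ii) or the integral (6) has to be examined for the method at hand.

# Appendix

## A Notation and expressions

In Theorem 3,
$$\text{(b)}\quad\varphi_j=-E'\int g\,d(\xi_j/S^o),\qquad g=\kappa^*(q^*_--1);$$
$$\text{(c)}\quad\varphi_j=-E'\int g\,d(\eta_j/G^o),\qquad g(t)=\int_t^\tau\kappa^*dp^*.$$
Both vanish when both limits are correct. They replace the terms $\psi_{2i}$ and $\psi_{3i}$ of Luo and Xu, whose printed forms we do not assert: the first omits the derivative of $J$ with respect to $S$, and the second differentiates $1/G$ with a plus sign.

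We repeatedly use $E\int g\,dF=\int g\,d(EF)$ and its conditional version. This holds for a fixed bounded $g$ and a process $F$ of integrable variation, since the two sides define measures that agree on intervals.

## B Proof of double robustness

**Proof of Theorem 1.** Put $P=I_T/S$ and $Q=I_C/G$. The product rule gives
$$I_T\,dQ=\frac{I_T\,dI_C}{G}-\frac{I_T\,(I_C)_-\,dG}{GG_-}=-\frac{dM_c}{G}.$$
So $dJ=-P\,dQ$, and at the true parameters (3) reads
$$dM^{aug}(t)=Q_-\,LI_T-\Big(\int_{(0,t)}P\,dQ\Big)LS.\tag{9}$$
Given $W$, the processes $I_T$ and $I_C$ are independent, and all variations in (9) are bounded.

If $G=G^o$, average (9) over $C$. This replaces $Q$ by $1$ and leaves $LI_T$.

If $S=S^o$, average (9) over $T$. This replaces $I_T$ by $S^o$ and $P$ by $1$, and leaves $Q_-LS^o-(Q_--1)LS^o=LS^o$.

In both cases, (2) shows that the result has mean zero given $A$. $\square$

## C Proof of asymptotic properties

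**Lemma 1.** *Identity (4) holds, and $E(H\mid W)=S^o+Sy$. If $S$ and $G$ are bounded away from zero, then for bounded $h(t,A)$,*
$$E\int h\,LH=E\int h\,L(Sy)=E\int\kappa\,dy.\tag{10}$$

**Proof.** We have $H=I_TQ+SJ$ and $S\,dJ=-I_T\,dQ$. Hence $dH=Q_-dI_T+J_-dS$, which gives (4). Averaging over $C$ and then $T$ replaces $Q$ by $q$ and $P$ by $p$, so
$$E\{H(t)\mid W\}=S\Big(pq-\int_0^tp\,dq\Big)=S\Big(1+\int_0^tq_-\,dp\Big)=S^o+Sy.$$
With (2), this gives the first equality in (10). The second follows from $L(Sy)=-S\,dy+y_-LS$ and Fubini's theorem. $\square$

For $f$ and $g$ of bounded variation, with $f$ right-continuous,
$$\Big|\int g\,df\Big|\le\min\{\|g\|_\infty\|f\|_V,\ 2\|g\|_V\|f\|_\infty\}.\tag{11}$$
For the second bound, write $g$ as $g(0)$ plus the difference of its two monotone parts. Each part is a mixture of indicators of intervals, and $df$ gives an interval mass at most $2\|f\|_\infty$ in absolute value.

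Write $\hat g\approx g$ if $\|\hat g-g\|_\infty\to0$ in probability and both $V$-norms are bounded by a constant with probability tending to one. When the functions depend on an observation, we require this uniformly in that observation. The relation is preserved by sums, products, left limits, and reciprocals of functions bounded away from zero. By (11), it is also preserved by integrating one function against another over $(0,t]$ or $(t,\tau]$. This use of bounded variation is standard (Gill, 1989).

The next lemma is related to the $p$-variation bounds of Pisier and Xu (1987) and Dudley (1992). We prove it directly from two textbook inequalities (van der Vaart and Wellner, 1996, Lemma 2.3.1 and Proposition A.1.2).

- *Symmetrization.* For i.i.d. $x_i$ and independent random signs $e_i$, $E\sup_f|\sum_i\{f(x_i)-Ef(x_i)\}|\le2E\sup_f|\sum_ie_if(x_i)|$.
- *Lévy's inequality.* Partial sums $s_j$ of independent symmetric variables satisfy $\operatorname{pr}(\max_{j\le n}|s_j|>x)\le2\operatorname{pr}(|s_n|>x)$.

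For $0<\delta\le1$, define
$$\omega_\delta(f)=\sup\Big\{\Big|\int g\,df\Big|:\ \|g\|_V\le1,\ \|g\|_\infty\le\delta\Big\}.$$
Step functions with rational values and breakpoints are pointwise dense in this class, so the supremum is measurable.

**Lemma 2.** *Let $\bar F$ be the average of $n$ i.i.d. right-continuous processes with $E\|F_i\|_V^2\le\sigma^2$. Then*
$$E\,\omega_\delta(\bar F-E\bar F)\le7\sigma\delta^{1/3}n^{-1/2}.$$

**Proof.** Given $F_i$, draw a point $t_i$ from the normalized measure $|dF_i|$. Let $v_i$ be the total variation of $F_i$ times the sign of $dF_i$ at $t_i$. If $F_i$ is constant, take $v_i=0$ and $t_i=\tau$. Then $\int g\,dF_i=E\{v_ig(t_i)\mid F_i\}$. Jensen's inequality and symmetrization give
$$nE\,\omega_\delta(\bar F-E\bar F)\le2E\sup_g\Big|\sum_ie_iv_ig(t_i)\Big|.$$
We have $E(\sum v_i^2)^{1/2}\le\sigma\sqrt n$. It therefore suffices to bound the last expected supremum by $3.5\,\delta^{1/3}$ for fixed $t_1\le\dots\le t_n$ and fixed $v_i$ with $\sum v_i^2=1$.

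Let $m=\delta^{-4/3}$, and put $i$ in block number $\lfloor m\sum_{j\le i}v_j^2\rfloor$. There are at most $2m$ blocks. In each block, the $v_i^2$ other than the first sum to at most $1/m$.

Let $s_b$ be the sum of $e_iv_i$ over block $b$. Let $s_b^*$ be the largest absolute tail sum in that block that omits its first term. Summation by parts within blocks gives
$$\sup_g\Big|\sum_ie_iv_ig(t_i)\Big|\le\delta\sum_b|s_b|+\max_bs_b^*.$$
Cauchy–Schwarz gives $E\sum_b|s_b|\le(2m)^{1/2}$. Over any set of indices, $E(\sum e_iv_i)^4\le3(\sum v_i^2)^2$, so Lévy's inequality gives $E(s_b^*)^4\le6/m^2$. Hence $E\max_bs_b^*\le(12/m)^{1/4}$. The total is at most $(2^{1/2}+12^{1/4})\delta^{1/3}<3.5\,\delta^{1/3}$. $\square$

Two consequences hold for fixed $\sigma$, even if the law of the $F_i$ changes with $n$ or is conditional on a training sample:
$$\|\bar F-E\bar F\|_\infty=O_p(n^{-1/2}),\qquad \int\hat g\,d(\bar F-E\bar F)=o_p(n^{-1/2})\quad\text{if }\hat g\approx0.\tag{12}$$
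For the first, take $g=\frac12I_{[0,t]}$ and use Chebyshev's inequality at time zero. For the second, choose $\delta_n\to0$ with $\operatorname{pr}(\|\hat g\|_\infty>\delta_n)\to0$. With probability tending to one, the integral is then at most a constant times $\omega_{\delta_n}(\bar F-E\bar F)$. The function $\hat g$ may depend on the data in any way.

**Proof of Theorem 2.** If a fold's estimates fall below $c/2$, replace them by $(S^*,G^*)$. This event depends only on the training sample and has probability tending to zero. Now $\|\hat H\|_V$ is bounded by a constant, and $\hat H\approx H^*$.

*Consistency.* Since $y^*=0$, Lemma 1 gives $E\{I(A=a)H^*\}=r_a$. Applying the first part of (12) in each fold, given its training sample, yields $R_a\approx r_a$.

The $r_a$ are bounded away from zero, and $\bar A(\beta)$ is the logistic function of $\beta+\log(R_1/R_0)_-$. Hence $\bar A(\beta)\approx\bar a(\beta)$ uniformly in $\beta\in\mathbb R$. So $U$ and $U'$ converge in probability, uniformly on $\mathbb R$, to
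$$u(\beta)=\sum_a\int\{\bar a(\beta)-a\}\,dr_a,\qquad u'(\beta)=\int\bar a(\beta)\{1-\bar a(\beta)\}\,d(r_0+r_1)<0.$$
By (1), $dr_a=-e^{\beta^oa}r_a\,d\Lambda_0^o$, so $u(\beta^o)=0$. Fix any bounded open interval around $\beta^o$. With probability tending to one, $U$ has no root outside it, and is strictly decreasing with a sign change inside it. This proves uniqueness and consistency. The mean value theorem then gives
$$U(\beta^o)=\{\nu+o_p(1)\}(\hat\beta-\beta^o).$$

*Expansion.* Since $\sum_a(a-\bar A)e^{\beta^oa}(R_a)_-=0$, we have $U(\beta^o)=n^{-1}\sum_i\int(A_i-\bar A)L\hat H_i$. Let $\mathbb P$ denote the average over one fold. That fold's average equals
$$(\mathbb P-E')\int(A-\bar a)L\hat H\;+\;\int(\bar a-\bar A)\,(\mathbb P-E')L\hat H\;+\;E'\int(A-\bar A)L\hat H.$$

In the first term, $\int(A-\bar a)L\hat H-\psi$ tends to zero in probability, uniformly in the observation, and $E\psi=0$ by Theorem 1. By Chebyshev's inequality given the training sample, this term is $\mathbb P\psi+o_p(n^{-1/2})$.

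The second term is $o_p(n^{-1/2})$ by (12), applied to $F_i(t)=\int_0^tL\hat H_i$. The third is $B$ by (10). Averaging over the folds gives (7). $\square$

**Proof of Theorem 3.** (a) The equivalence follows from (7), since $\psi$ is bounded with mean zero.

In either norm, $\hat p-1$ and $\hat q-1$ are bounded by constant multiples of $\hat S-S^o$ and $\hat G-G^o$, respectively. Under (i), applying (11) to (6) therefore gives $B=O_p(a_nb_n)$.

Under (ii), write $B=E'\int(A-\bar A)L(\hat S\hat y)$ by (10). Take the expectation inside the integral separately for $A=0$ and $A=1$, and apply the second bound in (11).

(b) We have $B=E'\int\hat g\,d\hat p$, where $\hat g=\hat\kappa(\hat q_--1)\approx g$. Also
$$\hat p-1=-(\hat S-S^o)/\hat S=-\bar\xi/S^o+\rho,\qquad\sup_w\|\rho\|_\infty=o_p(n^{-1/2}).$$
Thus
$$B=-E'\int g\,d(\bar\xi/S^o)-E'\int(\hat g-g)\,d(\bar\xi/S^o)+E'\int\hat g\,d\rho.$$
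The last term is $o_p(n^{-1/2})$ by (11).

For some $\delta_n\to0$, the middle term is bounded by a constant times $E'\omega_{\delta_n}(\bar\xi/S^o)$ with probability tending to one. Lemma 2, applied for each value of $W$, shows that this bound has mean $O(\delta_n^{1/3}n^{-1/2})$.

The first term is the training-sample average of the $\varphi_j$. Every observation lies in $k-1$ training samples, so $B_n=n^{-1}\sum_j\varphi_j+o_p(n^{-1/2})$. The $\varphi_j$ have mean zero and are bounded by a constant times $E'\|\xi_j\|_V$, so they have finite variance. Now apply (7).

(c) By Fubini's theorem, $B=E'\int\hat g\,d\hat q$, where $\hat g(t)=\int_t^\tau\hat\kappa\,d\hat p\approx g(t)$. Repeat (b) with $(\hat q,\eta,G^o)$ in place of $(\hat p,\xi,S^o)$. $\square$

**Proof of Theorem 4.** The proof of Theorem 2 gives $\hat\nu\to\nu$ in probability and $\bar A(\hat\beta)\approx\bar a$. It also gives
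$$\tilde\Lambda_0(\hat\beta)\approx-\int_0^{\,\cdot}\frac{d(r_0+r_1)}{r_0+e^{\beta^o}r_1}=\Lambda_0^o.$$
Together with $\hat H\approx H^*$ and (4), these imply $\max_i|\hat\psi_i-\psi_i|\to0$ in probability. Since $\psi$ is bounded, the law of large numbers gives $K\to E\psi^2$. $\square$

**Proof of Proposition 1.** The functions $\hat p$, $\hat q$, $\hat p+\hat p'$ and $\hat q+\hat q'$ are all at least $1/4$. So $\hat S$ and $\hat G$ are positive and decrease from one. They are uniformly within $O(\varepsilon)$ of $e^{-t}$, and Assumptions 1–3 hold.

The remaining Assumptions 5 and 6 of Luo and Xu ask that the risk-set averages at $(S^*,G^*)$ converge uniformly to regular limits. By (12), they hold with limits $s^{(0)}=(1+e^\beta)e^{-t}/2$ and $s^{(1)}=e^\beta e^{-t}/2$.

Here $\bar a=1/2$, $\nu=(1-e^{-1})/4$ and $LS^o=0$. Therefore $\hat\kappa\approx-(A-\frac12)e^{-t}$, while
$$\frac{\hat y(t)}\varepsilon=\frac A{16}\int_0^t\Big(\cos^2\frac s\varepsilon-\cos\frac s\varepsilon\Big)ds\approx\frac{At}{32}.$$
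It follows from (6) that, in probability,
$$\frac{B_n}\varepsilon\to-\frac{E\{A(A-\frac12)\}}{32}\int_0^1e^{-t}dt=-\frac\nu{32}.$$
Dividing (7) by $\varepsilon$ completes the proof. $\square$
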